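# On the optimal sample exponent for learning sparse Pauli commuting Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu proposed learning a commuting Pauli Hamiltonian from its Gibbs state with a linear-depth nearest-neighbor Clifford circuit, provided that its tableau has full rank or is $O(\log n)$-sparse, and asked whether shallow circuits would do. We study how far these requirements can be relaxed. Fix the inverse temperature $\beta$ and the accuracy. Suppose that the terms are known, the coefficients lie in $[-1,1]$, each term acts on at most $k\ge2$ qubits, and each qubit meets at most $d$ terms. For $d\to\infty$ and $n\ge d^3$, the optimal number of copies is
$$\exp\big((2\pm o(1))\,\beta d\min\{k,\log_2 d\}\big)\log n,$$
and linear depth attains it. In particular, $O(\log n)$-sparse tableaux with growing locality can require $n^{\Theta(\log\log n)}$ copies. For $2\log_2d\le k\le2^d$, restricting to ancilla-free circuits of depth at most $n/4$ on a line exactly doubles the exponent, and single-qubit measurements attain the doubled exponent. Finally, for polynomially many copies, the full-rank condition can be relaxed to $O(\log n)$ linear dependencies, and no further.

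## 1 Introduction

The number of samples needed to learn a bounded-degree graphical model is logarithmic in the number of variables, but exponential in the interaction strength at a single variable. This exponent decides which models can be learned from polynomially many samples. For a quantum Gibbs state, it may also depend on which measurements are available.

**Rare events: a classical example.** A spin tied to $d$ aligned neighbors flips with probability about $e^{-2\beta d}$. If $t$ spins are held in this way, the perturbation $\prod_{u\le t}(1-x_u)$ has no effect until all of them flip together, which takes about $e^{2\beta dt}$ samples. The perturbation has $2^t$ monomials of order up to $t$. It therefore fits into a model of order $k$ and degree $d$ only up to $t\approx\min\{k,\log_2d\}$. We show that this example is the worst case for unrestricted measurements, and that a quantum variant is quadratically harder for shallow ones.

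**Learning commuting Hamiltonians: previous results.** Liu [Liu20] maps a commuting Pauli Hamiltonian to a classical one by a nearest-neighbor Clifford circuit of linear depth. His Theorem 1.2 asserts that $\mathrm{poly}(n)$ copies suffice if the tableau has independent rows, or has $O(\log n)$ nonzero entries in every row and column. His Open Problem 4.1 asks about shallow circuits.

The known upper bounds for Markov random fields [KM17, HKM17, VML20], [HKT22, Appendix B] and for commuting Hamiltonians [AAKS21] have exponents that grow with the locality. For instance, the dependence in [KM17] is $e^{O(\beta dk)}$. The standard lower bounds are $e^{\Omega(\beta d)}$ for Ising models [SW12] and $\Omega(e^{2\beta}\beta^{-2}\epsilon^{-2}\log n)$ at constant degree [HKT22]. Perturbations confined to thermally suppressed subspaces also underlie the lower bounds of [DL26, Far26].

Noncommuting Hamiltonians of constant locality and degree can now be learned efficiently at any constant temperature [BLMT24, CAN25]. On lattices, Yang [Yan26] obtains the dependence $e^{O(\beta)}$. He asks for the sharp constant in this exponent, and whether the measurement radius affects the sample complexity. We answer the analogous questions for commuting Pauli Hamiltonians of large degree, without a lattice assumption and, for the second question, in a range of localities.

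### 1.1 Main result: the exponent and its dependence on depth

Logarithms written $\log$ have base 2. We fix $\beta>0$ and $0<\epsilon\le1/3$, and implicit constants may depend on both. The notation $o(1)$ refers to $d\to\infty$, uniformly in $n$ and $k$.

**Definition 1.1** (Sparse Pauli CLH). *A Pauli commuting local Hamiltonian (Pauli CLH) is $H=\sum_{i=1}^ma_iP_i$, where $a\in[-1,1]^m$ and the terms $P_i\in\{I,X,Y,Z\}^{\otimes n}$ are distinct, non-identity and pairwise commuting.*

- *It is $(k,d)$-sparse if every term acts on at most $k$ qubits and at most $d$ terms act on any qubit.*
- *Its redundancy is $m$ minus the $\mathbb F_2$-rank of its tableau, the $m\times2n$ matrix listing the $X$- and $Z$-parts of the terms.*

Up to a factor of two, $k$ and $d$ bound the row and column weights of the tableau.

A *learner* receives the terms and $N$ copies of $\rho=e^{-\beta H}/\mathrm{Tr}\,e^{-\beta H}$. With probability at least $2/3$, it must output all coefficients to within $\epsilon$. We consider two restricted kinds of learner, with the qubits arranged on a line.

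- A *depth-$D$ learner* applies $D$ layers of nearest-neighbor unitary gates to each copy, without ancillas, and then measures every qubit in the $Z$ basis. The circuit may depend on the outcomes for earlier copies.
- An *LOCC learner* consists of two parties who hold the left and right halves of all copies. They perform arbitrary local operations and communicate classically.

**Theorem 1.2** (Sparse tableaux). *Let $k\ge2$ and $n\ge d^3$. With arbitrary measurements, the worst-case number of copies needed to learn a $(k,d)$-sparse Pauli CLH is*
$$\exp\big((2\pm o(1))\,\beta d\min\{k,\log d\}\big)\log n .$$
*A depth-$O(n)$ Clifford learner attains this bound in time $\mathrm{poly}(n,N)$. If the terms are not given, the upper bound holds with $\mathrm{poly}(n)$ in place of $\log n$, using collective measurements and unbounded time.*

Thus polynomially many copies suffice exactly when $d\min\{k,\log d\}=O(\log n)$. For constant $k$, this confirms the copy count under the sparsity condition of [Liu20], and shows that column weight $O(\log n)$ is the limit.

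As worded, that condition also allows growing row weight, and then it is insufficient. For $d=\lfloor\log n\rfloor$ and $k\ge\log\log n$, the optimum is $n^{\Theta(\log\log n)}$. With column weight $O(\log n/\log\log n)$, however, no bound on the rows is needed.

**Theorem 1.3** (Shallow circuits). *Let $k\ge2$ and $n\ge d^3$. In the worst case over $(k,d)$-sparse Pauli CLHs, every learner of depth at most $n/4$, and every LOCC learner, needs*
$$\exp\big((2-o(1))\,\beta d\min\{k,2\log d\}\big)\log n$$
*copies. Conversely, adaptively chosen single-qubit Pauli measurements suffice with*
$$N=\exp\big((4+o(1))\,\beta d\min\{k,\log d\}\big)\,\mathrm{poly}(k)\log n$$
*copies and time $\mathrm{poly}(n,N)$. For $2\log d\le k\le2^d$, both bounds equal $\exp((4\pm o(1))\beta d\log d)\log n$.*

In this range of $k$, depth $n/4$ gives the same exponent as no entangling gates at all, while depth $O(n)$ halves it. If linear depth needs $n^{\alpha+o(1)}$ copies for a constant $\alpha>0$, then depth $n/4$ needs $n^{2\alpha+o(1)}$.

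**Theorem 1.4** (Nearly full rank). *A depth-$O(n)$ Clifford learner learns any Pauli CLH of redundancy at most $r$, whatever its locality and degree, from $\exp(2\beta r+O(\log^2(r+2)))\log n$ copies. For $n>r$, there is a list of 2-local terms of redundancy $r$ for which every learner needs at least $\frac14(\cosh2\beta)^r$ copies.*

The depth lower bound concerns the circuit model of [Liu20]: gates are geometrically local, terms need not be, and there are no ancillas. It does not apply to all-to-all circuits.

**Paper organization.** Section 2 describes the hard instances. Section 3 proves an isolation lemma (Section 3.1), the upper bounds (Sections 3.2–3.4) and the lower bounds (Section 3.5). Section 4 discusses what remains open.

## 2 Main construction

### 2.1 Construction overview

The loss from shallow measurements already appears in the two-qubit family $a_1XX+a_2YY+a_3ZZ$ that illustrates [Liu20]. Let a strong coupling $-J\,ZZ$ suppress odd parity by the factor $q=e^{-2\beta J}$. Add a multiple of $XX+YY$, and adjust the coefficient of $ZZ$ so that the diagonal of the state is unchanged. The state and its partial transpose become
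$$\rho\propto\begin{pmatrix}1&0&0&0\\0&q&-\tau q&0\\0&-\tau q&q&0\\0&0&0&1\end{pmatrix},\qquad
\rho^\Gamma\propto\begin{pmatrix}1&0&0&-\tau q\\0&q&0&0\\0&0&q&0\\-\tau q&0&0&1\end{pmatrix}.$$
A Bell measurement detects a constant $\tau$ from $O(1/q)$ copies. A separable measurement of $\rho$ has the statistics of some measurement of $\rho^\Gamma$. There the signal lies in the likely sector, so $\Omega(1/q^2)$ copies are needed.

Tsang [Tsa11] found this kind of quadratic loss in interferometry with weak thermal light, and partial transposition is a standard tool in data hiding [DLT02]. We multiply about $\log d$ such signals within one sparse commuting Hamiltonian.

### 2.2 Our main construction

Let $t\ge1$ and $0\le b\le t$ be integers with $2^{t+1}\le d/2$, and put $p=d-2^{t+1}$. Steps (1)–(3) define a gadget with $t$ disjoint blocks, and step (4) places copies of it on the line.

(1) **Checks.** For $u\le b$, block $u$ has two qubits $u,u'$ and the check $A_u=Z_uZ_{u'}$. For $b<u\le t$, it has one qubit $u$ and the check $A_u=Z_u$.

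(2) **Pinning.** Each block also has $p$ helper qubits $h$, and each helper has $d-1$ private leaves $v$. Set
$$H_0=-\sum_{u=1}^t\ \sum_{h\text{ in block }u}\Big(A_uZ_h+\sum_{v\text{ leaf of }h}(Z_hZ_v+Z_v)\Big).$$

(3) **Perturbation.** Let $\Pi=\prod_{u\le t}\frac{I-A_u}2$, $B=\prod_{u\le b}X_uX_{u'}$ and $x=3\beta\epsilon2^t$. Dropping multiples of the identity, set
$$\beta H_1=\beta H_0+\begin{cases}x\,\Pi&\text{if }b=0,\\ x\,B\Pi+(\ln\cosh x)\,\Pi&\text{if }b\ge1.\end{cases}$$

(4) **Layout.** A gadget has at most $td^2$ qubits. Take $K=\lfloor n/(4td^2)\rfloor$ disjoint gadgets. Put their primed qubits among the last $\lfloor n/4\rfloor$ sites, and all their other qubits among the first $\lfloor n/4\rfloor$ sites. No term acts on the remaining qubits. Hypothesis $0$ uses $H_0$ in every gadget. Hypothesis $g\in[K]$ uses $H_1$ in gadget $g$ and $H_0$ elsewhere.

All terms commute, because $B$ commutes with every check and avoids the helpers and leaves. The perturbation expands into at most $2^{t+1}$ distinct Pauli strings of weight at most $t+b$, none of which occurs in $H_0$. Their coefficients have magnitude at most $3\epsilon\le1$, and at least one has magnitude exactly $3\epsilon$.

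Hence the combined list of terms has degree at most $d$. Its locality is at most $\max\{t,2\}$ if $b=0$, and at most $\max\{t+b,3\}$ otherwise. Any two hypotheses differ by $3\epsilon$ in some coefficient, so a learner for this list identifies the hypothesis with probability at least $2/3$.

## 3 Proof techniques

For a Pauli string $Q$, let $S(Q)$ index the terms that anticommute with $Q$, and put $H_Q=\sum_{i\in S(Q)}a_iP_i$. Since $QHQ=H-2H_Q$ and the terms commute,
$$Q\rho Q=\rho\,e^{2\beta H_Q}.\tag{1}$$

### 3.1 Isolating one term

A *pattern* prescribes the letters of a Pauli string on some set of qubits. We identify it with its indicator function.

The next lemma adapts two ideas from population recovery. Part (i) is the halving argument behind partial identification [WY16] (see also [LZ15]). Part (ii) is Möbius inversion, as used in [DST16].

**Lemma 3.1** (Patterns). *Let $\mathcal A$ be a set of at most $s$ Pauli strings, and let $P\in\mathcal A$. As a function on $\mathcal A$, the indicator of $P$ can be written as a signed sum of patterns in the following ways.*

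*(i) With at most $s^{\log s}$ patterns, each on at most $\lfloor\log s\rfloor$ qubits.*

*(ii) If all strings in $\mathcal A$ have weight at most $k$, with at most $s2^k$ patterns, each on at most $k$ qubits and each prescribing the letters of $P$ on its support.*

*In both cases, the patterns involve only qubits on which some member of $\mathcal A$ acts.*

*Proof.* For (i), we induct on $|\mathcal A|$ and use only qubits on which the members of $\mathcal A$ do not all agree. If $|\mathcal A|=1$, the empty pattern works. Otherwise, let $P^*$ carry a most frequent letter at every qubit.

If $P\ne P^*$, choose $u$ with $P_u\ne P^*_u$. At most $s/2$ members have the letter $P_u$ at $u$. Take the representation of $P$ on this subset, and add the condition "letter $P_u$ at $u$" to each pattern. If $P=P^*$, subtract the indicators of all other members from the empty pattern.

Each halving of $s$ thus adds at most one qubit and multiplies the number of patterns by at most $s$.

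For (ii), write $R\preceq R'$ if $R$ is obtained from $R'$ by replacing some letters with $I$, and write $|R|$ for the weight. Then
$$\mathbf 1[P'=P]=\sum_{R\succeq P}(-1)^{|R|-|P|}\,\mathbf 1[R\preceq P'].$$
The condition $R\preceq P'$ is a pattern in $P'$. Only the at most $s2^k$ strings $R$ below some member of $\mathcal A$ contribute. □

Call a list of terms *$(w,L)$-isolated* if, for every $j$, there is a list $\mathcal Q_j$ of at most $L$ Pauli strings, each with $|S(Q)|\le w$, and numbers $\gamma_Q\in[-1,1]$ such that
$$\sum_{Q\in\mathcal Q_j}\gamma_Q\,\mathbf 1[i\in S(Q)]=\mathbf 1[i=j]\quad\text{for all }i.\tag{2}$$

**Lemma 3.2** (Isolation). *(a) Let $\ell=\min\{k,1+\lfloor\log d\rfloor\}$. Any list of distinct non-identity Pauli strings of locality at most $k$ and degree at most $d$, commuting or not, is $(d\ell,\,2^{O(\log^2(d+1))})$-isolated. Each $Q\in\mathcal Q_j$ acts on at most $\ell$ qubits, all belonging to terms that overlap $P_j$.*

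*(b) A list of redundancy $r$ is $(r+1+\log(r+1),\,2^{O(\log^2(r+2))})$-isolated.*

*Proof.* For (a), choose a qubit $u$ in the support of $P_j$. Let $\mathcal A$ consist of the at most $d$ terms that agree with $P_j$ at $u$. Apply Lemma 3.1(ii) if $k\le\log d$, and Lemma 3.1(i) otherwise. Include the condition at $u$ in every pattern.

This represents the indicator of $P_j$ on the entire list by $2^{O(\log^2(d+1))}$ patterns. Each prescribes a non-identity string $R$ on a set $T$ of at most $\ell$ qubits.

Let $\langle Q,P\rangle=\pm1$ be the commutation sign. By orthogonality of characters, summing over all Pauli strings $Q$ on $T$ gives
$$\mathbf 1[P_i|_T=R]=4^{-|T|}\sum_Q\langle Q,R\rangle\langle Q,P_i\rangle=-2\cdot4^{-|T|}\sum_Q\langle Q,R\rangle\,\mathbf 1[i\in S(Q)].$$
The second equality uses $\sum_Q\langle Q,R\rangle=0$. Each pattern contributes at most $4^\ell\le4d^2$ strings $Q$, and each has $|S(Q)|\le d\ell$.

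For (b), choose a basis among the rows of the tableau. Encode each term's expansion in this basis as a $Z$-string on $m-r$ virtual qubits. These strings have degree at most $r+1$, so (a) applies. A string on at most $1+\log(r+1)$ virtual qubits anticommutes with at most that many basis terms, and with at most $r$ other terms.

By nondegeneracy of the symplectic form, some physical Pauli string has the same commutation signs with the basis terms. It then has the same signs with all terms. □

### 3.2 Learning with a linear-depth circuit

We use the interaction screening loss [VMLC16, VML20], with the strings in $\mathcal Q_j$ in place of single-spin flips. With general flips, this is the minimum probability flow objective [SBD11].

For $y\in\{\pm1\}^m$ and $\theta\in[-1,1]^m$, put
$$\theta_Q(y)=\sum_{i\in S(Q)}\theta_iy_i,\qquad f_j(\theta;y)=\sum_{Q\in\mathcal Q_j}e^{\beta\theta_Q(y)}.$$
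The function $f_j$ depends on at most $wL$ coordinates of $\theta$.

Let $\Delta=\theta-a$. By (2), $\Delta_jy_j=\sum_Q\gamma_Q\Delta_Q(y)$, so $\sum_Q\Delta_Q(y)^2\ge\Delta_j^2/L$. Every exponential in $f_j$ is at least $e^{-\beta w}$ on the cube. Taylor's theorem therefore gives, for every $y$,
$$f_j(\theta;y)\ge f_j(a;y)+\nabla f_j(a;y)\cdot\Delta+\kappa\Delta_j^2,\qquad\kappa=\frac{\beta^2e^{-\beta w}}{2L}.\tag{3}$$

Now let $y$ be the outcome of measuring all terms on $\rho$. For $i\in S(Q)$,
$$\mathbb E\big[y_ie^{\beta a_Q(y)}\big]=0,\qquad\mathbb E\big[e^{2\beta a_Q(y)}\big]=1.\tag{4}$$
The first identity holds because $\rho e^{\beta H_Q}\propto e^{-\beta(H-H_Q)}$ commutes with $Q$, whereas $P_i$ anticommutes with $Q$. The second is the trace of (1).

**Lemma 3.3** (Linear depth). *A Pauli CLH with $(w,L)$-isolated terms has a depth-$O(n)$ Clifford learner that uses $N=(wL)^{O(1)}e^{2\beta w}\log(2m)$ copies and, given the lists $\mathcal Q_j$, time $\mathrm{poly}(n,m,N)$.*

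*Proof.* An efficiently computable Clifford unitary maps all terms to signed $Z$-strings [AG04, Liu20]. Every Clifford unitary has a nearest-neighbor circuit of depth $O(n)$ [BM20]. Each copy therefore yields one sample $y$.

Let $\hat f_j$ be the average of $f_j(\cdot\,;y)$ over $N_0$ samples. Minimize this convex function over the cube to within $\kappa\epsilon^2/2$, using projected gradient descent. By (3), the result $\hat\theta$ satisfies
$$\kappa(\hat\theta_j-a_j)^2\le\kappa\epsilon^2/2+2\|\nabla\hat f_j(a)\|_1.$$
By (4), $\mathbb E\|\nabla\hat f_j(a)\|_1\le wL\beta/\sqrt{N_0}$. Take
$$N_0=\big\lceil(16wL\beta/(\kappa\epsilon^2))^2\big\rceil=O(w^2L^4e^{2\beta w}).$$
Markov's inequality gives $|\hat\theta_j-a_j|\le\epsilon$ with probability at least $3/4$. The same samples serve every $j$. Taking medians over $O(\log 2m)$ repetitions makes all estimates correct with probability at least $2/3$. □

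Combining Lemmas 3.2 and 3.3 proves the upper bounds for known terms in Theorems 1.2 and 1.4. Here we use $m\le dn$ and $m\le n+r$, respectively, and the fact that the proof of Lemma 3.2 constructs the lists.

### 3.3 Learning with single-qubit measurements

**Lemma 3.4** (No entangling gates). *Let $w,L$ be as in Lemma 3.2(a). Adaptive single-qubit Pauli measurements learn a $(k,d)$-sparse Pauli CLH from $N=(kdL)^{O(1)}e^{4\beta w}\log(2m)$ copies, in time $\mathrm{poly}(n,N)$.*

*Proof.* Let $F_j(\theta)=\mathbb Ef_j(\theta;y)$. By (3) and (4),
$$F_j(\theta)-F_j(a)\ge\kappa(\theta_j-a_j)^2.$$
The partial derivatives of $F_j$ are
$$\partial_iF_j(\theta)=\beta\sum_{Q\in\mathcal Q_j:\ i\in S(Q)}\mathrm{Tr}\Big[\rho P_i\prod_{i'\in S(Q)}\big(\cosh\beta\theta_{i'}+P_{i'}\sinh\beta\theta_{i'}\big)\Big].$$

Expand one summand into products of terms. Each product is a signed Pauli string, and the absolute values of the coefficients sum to at most $\beta e^{\beta w}$. Sample a product with probability proportional to the absolute value of its coefficient, choosing independently in each factor. Measuring it qubit by qubit gives an unbiased estimate of the summand, bounded by $\beta e^{\beta w}$. Thus $wL$ copies give an unbiased gradient estimate of norm at most $G=wL\beta e^{\beta w}$.

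For a convex function on a convex set of diameter $R$, projected stochastic gradient descent with such estimates has expected excess loss at most $RG/\sqrt T$ at the average of its $T$ iterates [NJLS09]. Here $R\le2\sqrt{wL}$. Hence $T=(wL)^{O(1)}e^{4\beta w}$ steps give $\mathbb E(\hat\theta_j-a_j)^2\le\epsilon^2/4$. We take medians as before.

It remains to share copies among different $j$. Join two terms if their supports overlap, which gives a graph of degree at most $kd$. All terms occurring in $F_j$ lie within distance two of $P_j$. Runs for terms at distance at least six therefore measure disjoint qubits and can use the same copies. Greedy coloring divides the runs into at most $(kd+1)^5$ such groups. □

This proves the upper bound in Theorem 1.3.

### 3.4 Learning without knowing the terms

Two candidate Hamiltonians may now fail to commute with each other. The next lemma shows that this does not change the exponent. Absent terms are given coefficient zero, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

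**Lemma 3.5** (Separation of Gibbs states). *Let $H,H'$ be $(k,d)$-sparse Pauli CLHs with Gibbs states $\rho,\rho'$. For every Pauli string $P$, their coefficients satisfy*
$$|a_P-a'_P|\le C\,\|\sqrt\rho-\sqrt{\rho'}\|_2,\qquad C=\exp\big((1+o(1))\beta d\min\{k,\log d\}\big).$$

*Proof.* Apply Lemma 3.2(a) to the union of the two lists, which has degree at most $2d$. Every resulting $Q$ satisfies
$$\|H_Q\|,\ \|H'_Q\|\le w:=d\min\{k,2+\log d\}.$$
Put $\psi=\sqrt\rho$, $\psi'=\sqrt{\rho'}$ and $\Xi=\psi-\psi'$. The map $\mathcal D(W)=H_QW-WH'_Q$ is self-adjoint for the Hilbert–Schmidt inner product and has norm at most $2w$.

By (1), $Q\psi Q=e^{\beta H_Q}\psi$ and $Q\psi'Q=\psi'e^{\beta H'_Q}$. Therefore
$$(e^{\beta\mathcal D}-1)\psi=Q\,\Xi\,Q\,e^{-\beta H'_Q}-\Xi.$$
Using $|e^z-1|\ge|z|/(1+|z|)$ for real $z$, we obtain
$$\beta\|\mathcal D\psi\|_2\le(1+2\beta w)(1+e^{\beta w})\|\Xi\|_2.$$

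Since $\psi$ commutes with $H_Q$, we have $\mathcal D\psi=\psi(H_Q-H'_Q)$. Summing over $Q$ with the weights in (2) gives $(a_P-a'_P)\psi P$, whose norm is $|a_P-a'_P|$. So $C=L(1+2\beta w)(1+e^{\beta w})/\beta$ works. □

We now use quantum hypothesis selection [BO21]. Given a finite set $\mathcal N$ of states, one of which is within trace distance $1/10$ of an unknown state, $O(\log^3|\mathcal N|)$ copies suffice to find a member within trace distance $1/2$, with probability at least $2/3$.

Take $N_0=\lceil2C^2/\epsilon^2\rceil$. If two Hamiltonians differ by more than $\epsilon$ in some coefficient, Lemma 3.5 and the Powers–Størmer inequality give
$$\tfrac12\|\rho^{\otimes N_0}-\rho'^{\otimes N_0}\|_1\ge1-\big(\mathrm{Tr}\sqrt\rho\sqrt{\rho'}\big)^{N_0}\ge1-e^{-1}>\tfrac12.$$

Let $\mathcal N$ consist of the $N_0$-fold Gibbs states of all $(k,d)$-sparse Pauli CLHs whose coefficients are multiples of $\zeta=1/(20\beta dnN_0)$. Then $\log|\mathcal N|=\mathrm{poly}(n,d)$. Rounding the true coefficients toward zero changes $H$ by a commuting operator of norm at most $dn\zeta$. It therefore moves $\rho^{\otimes N_0}$ by at most $2\beta dn\zeta N_0=1/10$ in trace distance.

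Hypothesis selection thus learns $H$ from $N_0\,\mathrm{poly}(n,d)$ copies. This proves the last assertion of Theorem 1.2.

### 3.5 Lower bounds

Let $\Gamma$ be either the identity map or transposition of the qubits in the right half of each copy. The following lemma does not require the transposed states to be positive.

**Lemma 3.6** (Testing). *Let $\sigma_0,\dots,\sigma_K$ be states such that $\sigma_0=\sigma_0^\Gamma$ is invertible and*
$$\mathrm{Tr}(\sigma_g^\Gamma\sigma_0^{-1}\sigma_g^\Gamma)\le1+\chi\quad\text{for all }g.$$
*Suppose a measurement $\{E_g\}$ on $N$ copies has $E_g^\Gamma\ge0$ for all $g$, and identifies each state with probability at least $2/3$. Then $N\ge\ln(4K/3)/\chi$.*

*Proof.* The operators $E_g^\Gamma$ also form a measurement. Put $\sigma=\sigma_0^{\otimes N}$. Since $\sigma^\Gamma=\sigma$ and hypothesis $0$ is identified correctly, some $g\ge1$ has $\mathrm{Tr}(E_g^\Gamma\sigma)\le1/(3K)$.

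Set $F=E_g^\Gamma$ and $W=(\sigma_g^\Gamma)^{\otimes N}$. Then $\mathrm{Tr}(FW)=\mathrm{Tr}(E_g\sigma_g^{\otimes N})\ge2/3$. By Cauchy–Schwarz and $F\le I$,
$$\frac49\le\big|\mathrm{Tr}(F^{1/2}\sigma^{1/2}\cdot\sigma^{-1/2}WF^{1/2})\big|^2\le\mathrm{Tr}(F\sigma)\,\mathrm{Tr}(W\sigma^{-1}W)\le\frac{e^{N\chi}}{3K}.\qquad\square$$

Every LOCC measurement is separable, so it satisfies $E_g^\Gamma\ge0$. On our instances, the same holds for shallow circuits.

**Lemma 3.7** (Light cones). *Suppose that each copy is maximally mixed outside its first and last $\lfloor n/4\rfloor$ sites, and uncorrelated with those sites. Then a learner of depth at most $n/4$ induces a measurement that is separable between the two end regions.*

*Proof.* Let $U$ be the circuit for one copy, and let $z$ be an outcome. For operators $O_L,O_R$ on the two end regions, $UO_LU^\dagger$ and $UO_RU^\dagger$ have disjoint supports. Their expectation in the product state $|z\rangle$ therefore factorizes. So the reduced state of $U^\dagger|z\rangle$ on the end regions is a product.

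Since the middle of the input is maximally mixed, the effective measurement operator for $z$ is a positive multiple of this reduced state. The operator for a full adaptive transcript is a tensor product of such operators. Randomness and post-processing only take nonnegative combinations. □

**Lemma 3.8** (One gadget). *Let $\rho_0,\rho_1$ be the Gibbs states of the gadget Hamiltonians $H_0,H_1$, and let $\Gamma$ transpose the primed qubits. For all sufficiently large $d$,*
$$\mathrm{Tr}(\rho_1^\Gamma\rho_0^{-1}\rho_1^\Gamma)-1\le2^{t+1}e^{-2\beta p(t+b)}.$$

*Proof.* The state $\rho_0$ is diagonal and is a product over the blocks. In one block, let $\nu$ be the Gibbs distribution of the helpers and leaves with the terms $A_uZ_h$ removed.

Summing over a leaf gives weight $2\cosh2\beta$ if its helper is $+1$, and weight $2$ otherwise. Under $\nu$, the helpers are therefore independent, with odds $z=(\cosh2\beta)^{-(d-1)}$ of being $-1$. Let $M$ be their sum. Since $pz\to0$, for $c\in\{1,-1,-3\}$ we have
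$$\mathbb E_\nu e^{c\beta M}=e^{c\beta p}\Big(\frac{1+ze^{-2c\beta}}{1+z}\Big)^p=(1+o(1))e^{c\beta p}.\tag{5}$$
In particular,
$$\Pr_{\rho_0}[A_u=-1]\le\frac{\mathbb E_\nu e^{-\beta M}}{\mathbb E_\nu e^{\beta M}}\le2e^{-2\beta p}.\tag{6}$$

*Case $b=0$.* There are no primed qubits. Put $\delta=\mathrm{Tr}(\rho_0\Pi)$ and $\tau=1-e^{-x}$. Then $\rho_1=\rho_0(I-\tau\Pi)/(1-\tau\delta)$, so
$$\mathrm{Tr}(\rho_1\rho_0^{-1}\rho_1)-1=\frac{\tau^2\delta(1-\delta)}{(1-\tau\delta)^2}\le\frac\delta{1-\delta}.\tag{7}$$
By (6), $\delta\le2^te^{-2\beta pt}\le1/2$, which gives the claim.

*Case $b\ge1$.* Put $\tau=\tanh x$. On the range of $\Pi$,
$$e^{-\beta(H_1-H_0)}=e^{-xB}/\cosh x=I-\tau B.$$
Since $\mathrm{Tr}(\rho_0B\Pi)=0$, it follows that $\rho_1=\rho_0-\tau\rho_0B\Pi$. The quantity to be bounded is thus $\tau^2\,\mathrm{Tr}(V\rho_0^{-1}V)$, where $V=(\rho_0B\Pi)^\Gamma$. This trace factorizes over the blocks.

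A block with $u>b$ contributes $\Pr[A_u=-1]\le2e^{-2\beta p}$. A block with $u\le b$ is in the state
$$\frac1{\mathcal Z}\sum_\eta\nu(\eta)\,|\eta\rangle\langle\eta|\otimes e^{\beta M(\eta)Z_uZ_{u'}},\qquad\mathcal Z=4\,\mathbb E_\nu\cosh\beta M,$$
where $\eta$ ranges over configurations of its helpers and leaves.

We have $XX(I-ZZ)/2=|01\rangle\langle10|+|10\rangle\langle01|$. After transposing $u'$, this block's factor of $V$ is
$$\frac1{\mathcal Z}\sum_\eta\nu(\eta)e^{-\beta M(\eta)}\,|\eta\rangle\langle\eta|\otimes\big(|00\rangle\langle11|+|11\rangle\langle00|\big).$$
It is supported on even parity, where the block's state has eigenvalues $\nu(\eta)e^{\beta M(\eta)}/\mathcal Z$. By (5), the block contributes
$$\frac{2\,\mathbb E_\nu e^{-3\beta M}}{\mathcal Z}\le\frac{\mathbb E_\nu e^{-3\beta M}}{\mathbb E_\nu e^{\beta M}}\le2e^{-4\beta p}.$$
Multiplying the $t$ contributions proves the claim. □

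**Completing Theorems 1.2 and 1.3.** Take
$$t=\min\{k,\lfloor\log d-\log\log d\rfloor\}.$$
Then $p=(1-o(1))d$. Since $n\ge d^3$, the construction has $K\ge n^{1/4}$ gadgets for large $d$.

Let $\sigma_g$ be the Gibbs state under hypothesis $g$. Unperturbed gadgets and idle qubits contribute a factor of one to the trace in Lemma 3.6. Whenever that lemma applies, Lemma 3.8 therefore gives
$$N\ge\Omega(\log n)\cdot2^{-t-1}e^{2\beta p(t+b)}=\exp\big((2-o(1))\beta d(t+b)\big)\log n.$$

For Theorem 1.2, take $b=0$ and let $\Gamma$ be the identity, so that every measurement is allowed. The instance is $(k,d)$-sparse, and $t=(1-o(1))\min\{k,\log d\}$.

For Theorem 1.3, take $b=\min\{t,k-t\}$ and let $\Gamma$ be the partial transpose. We have $t+b\le k$, and $b\ge1$ implies $k\ge3$, so the instance is again $(k,d)$-sparse. Lemma 3.6 applies to LOCC learners and, by Lemma 3.7, to learners of depth at most $n/4$. Finally, $t+b=(1-o(1))\min\{k,2\log d\}$. □

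**Completing Theorem 1.4.** The terms $Z_0$, $Z_v$ and $Z_0Z_v$ for $v\in[r]$ have redundancy $r$. Compare
$$H_0=-\sum_{v=1}^r(Z_0Z_v+Z_v)\qquad\text{and}\qquad H_1=H_0-3\epsilon Z_0.$$
Under $H_0$, the odds of $Z_0=-1$ are $(\cosh2\beta)^{-r}$. Calculation (7), with $\Pi=(I-Z_0)/2$ and $x=6\beta\epsilon$, gives $\chi\le(\cosh2\beta)^{-r}$. Lemma 3.6 with $K=1$ yields $N\ge\ln(4/3)(\cosh2\beta)^r$, and $\ln(4/3)>1/4$. □

## 4 Discussion

**Caveats on the circuit model.** Theorem 1.3 gives a quantitative answer to Open Problem 4.1 of [Liu20] for known, sparse terms: shallow measurements suffice, but for $2\log d\le k\le2^d$ they square the exponential factor in the number of copies.

The lower bound uses the geometry of the line. With all-to-all gates, one layer of Bell measurements handles our instances. Lemma 3.7 also fails with clean ancillas along the line, since these permit entanglement swapping. Our running-time bounds assume that the terms are known.

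**Shallow learning at small locality.** For $k<2\log d$, the two bounds in Theorem 1.3 do not match. In our construction, hiding one check from separable measurements doubles its contribution to the exponent, but also doubles its contribution to the locality. So the construction gives no separation when $k\le\log d$.

**Open Problem 4.1.** *For known terms and $2\le k\le2\log d$, can single-qubit measurements learn every $(k,d)$-sparse Pauli CLH from $\exp((2+o(1))\beta dk)\log n$ copies?*

A positive answer would show that entangling gates improve the worst-case exponent precisely when the locality exceeds $\log d$ by a constant factor.
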